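# When rTop-$k$ Beats Both Top-$k$ and Random-$k$: Matching Bounds for SGD with Error Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rTop-$k$ sparsifier of Barnes, Inan, Isik and Özgür sends $k$ random entries out of the $r$ largest. In their experiments it did better than top-$k$ ($r=k$) and random-$k$ ($r=d$), yet their convergence guarantee is the same for every $r$. We determine how the worst-case error of their algorithm depends on $r$. The setting is smooth non-convex optimization with a constant learning rate and $n\ge3$ nodes whose data may differ. The gradient coordinates obey a regular profile of bounds, such as a power law with exponent $\alpha\ne1$. For long horizons our upper and lower bounds match up to constants, except for a bounded number of values of $r$ just below $d$. If $\alpha>1$, $k$ is at most the number of dominant coordinates, and $d$ is large, an intermediate $r$ makes the compression error polynomially smaller than both top-$k$ and random-$k$ do. If $\alpha<1$ and $k\le d/4$, no $r$ gains more than a constant over the better of the two. Without skewness, the factor $d^2/k^2$ in the original guarantee cannot be improved for any $r\le d/2$, however many nodes take part.

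## I. Introduction

Sparsification reduces the traffic in distributed Stochastic Gradient Descent (SGD) by letting each of $n$ nodes send only $k$ of its $d$ gradient entries per round. With error compensation, the unsent entries are stored and added to later gradients. Barnes, Inan, Isik and Özgür [1] were led by a statistical model of skewed gradients to the rule rTop-$k$: form a *pool* of the $r$ largest entries and send $k$ of them at random. They chose $r=nk$ heuristically and observed gains over both top-$k$ and random-$k$.

Existing theory does not account for these gains. The standard analyses [2]–[5] use only the contraction factor of the sparsifier, which is $k/d$ for every $r$. With learning rate $\eta$, smoothness $L$ and gradient bound $G$, Theorem 3 of [1] bounds the average squared gradient norm by the usual SGD terms plus
$$O\!\left(\eta^2L^2G^2d^2/k^2\right).\tag{1}$$
Stich [5] refines (1) by separating noise from differences between the nodes, and the factor $d^2/k^2$ remains on the latter. The tight analyses in [6], [7] and the lower bounds in [8] concern whole classes of compressors, so they do not distinguish values of $r$ either.

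More is known for particular compressors. Qian, Richtárik and Zhang [9] show that the memories of random-$k$ partly average out across nodes, and we use this idea. Sahu et al. [10] bound the memory of a fixed-threshold sparsifier by $d$ times the squared threshold. Beznosikov et al. [11] show that top-$k$ can diverge without memory. A different algorithm, EF21, avoids the term (1) for exact gradients [12] and can benefit from sparse features [13].

This paper asks what should replace (1) for the algorithm of [1]. Suppose the coordinates of each local gradient are bounded in root mean square by $a_1\ge\dots\ge a_d$, in a fixed order that may depend on the node. The answer is $\eta^2L^2\Lambda_r$, where
$$\Lambda_r=\underbrace{(d-r)\Big(a_r+\frac1k\sum_{j>r}a_j\Big)^2}_{\text{blocking term}}+\underbrace{\frac{r(r-k)}{nk^2}\sum_{j\le r}a_j^2}_{\text{sampling term}}.\tag{2}$$

Our contributions are the following.

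- For regular profiles (Definition 1), we prove an upper bound with $\Lambda_r$ in place of $G^2d^2/k^2$.
- We prove a matching lower bound for $n\ge3$ and long horizons, when $r=d$ or $d-r$ exceeds a constant. It gives the worst-case error at the best constant learning rate. The main example has a convex global objective on which the algorithm starts at a minimizer and keeps oscillating.
- For power laws with exponent $\alpha>1$, we find the best pool size and its polynomial advantage over both top-$k$ and random-$k$, under the size conditions of Corollary 2. For $\alpha<1$ and $k\le d/4$ there is no such advantage.

## II. Approach and Main Results

### A. SGD with rTop-$k$ and Error Compensation

Node $i$ has the loss $f^{(i)}(\omega)=\mathbb E_{X\sim\mathcal D_i}\ell(\omega;X)$, and $f=\frac1n\sum_if^{(i)}$. Fix $1\le k\le r\le d$ and write
$$p=k/r,\qquad q=d-r.$$
Algorithm 1 of [1] starts from weights $\omega^0$ and memories $m_i^0=0$. Round $t$ has four steps.

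1. Node $i$ averages $B$ independent sample gradients at $\omega^t$ to get $g_i^t$, and sets $v_i^t=m_i^t+g_i^t$. The value $B=\infty$ denotes exact local gradients.
2. It lets $R_i^t$ index the $r$ entries of $v_i^t$ of largest magnitude, with ties broken by any rule. It draws a uniform $k$-subset $S_i^t\subseteq R_i^t$ using fresh private randomness.
3. It sends the entries in $S_i^t$. Its new memory $m_i^{t+1}$ is $v_i^t$ with those entries set to zero.
4. The server sets $\omega^{t+1}=\omega^t-\frac\eta n\sum_i(v_i^t-m_i^{t+1})$.

A bar denotes an average over nodes. As in [2], [4], the virtual iterate $\tilde\omega^t=\omega^t-\eta\bar m^t$ satisfies
$$\tilde\omega^{t+1}=\tilde\omega^t-\eta\bar g^t.\tag{3}$$

### B. Gradient Profiles

Let $a_1\ge\dots\ge a_d>0$ and $G=\|a\|_2$. We consider all problems with the following two properties.

- (i) **Smoothness:** each $\nabla f^{(i)}$ is $L$-Lipschitz, and $f(\omega^0)-\inf f\le\Delta$.
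- (ii) **Profile:** each node has a permutation $\pi_i$ of $[d]$ such that $\mathbb E_{X\sim\mathcal D_i}\big(\partial_{\pi_i(j)}\ell(\omega;X)\big)^2\le a_j^2$ for all $j$ and $\omega$.

These imply the assumptions of [1, Theorem 3]. The algorithm does not know the permutations. Coordinatewise moment bounds also appear in [14], and the sparse Bernoulli model of [1] has $a_j^2=\theta_j$ after sorting.

We use the error criterion of [1], in the worst case over (i) and (ii):
$$\mathcal E_r(\eta,T)=\sup\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\omega^t)\|_2^2 .$$

Put $A_j=\sum_{l>j}a_l$, $G_r^2=\sum_{j\le r}a_j^2$ and $\tau=a_r+A_r/k$. Then (2) reads
$$\Lambda_r=q\tau^2+\frac{(1-p)G_r^2}{np^2}.$$

**Definition 1 (regular profile).** For $K\ge1$, the profile is $K$-regular if, for all $1\le j<d$,
$$a_j\le Ka_{\min(2j,d)}\qquad\text{and}\qquad A_j\le K\max_{l>j}\,(l-j)a_l.$$

Section III verifies this for power laws with exponent other than $1$. From now on the profile is $K$-regular. The positive constants $c,C$, and those implied by $\asymp$, depend only on $K$. Logarithms are natural.

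We will use two consequences of regularity:
$$ra_r\le8KA_r\ \text{ if }q\ge d/8,\qquad a_r\le Ka_d\ \text{ if }q<d/8.\tag{4}$$
For the first, there are $\min(r,q)\ge r/8$ indices $j$ with $r<j\le\min(2r,d)$, and each has $a_j\ge a_r/K$. For the second, $2r\ge d$.

### C. Theoretical Results and Discussion

**Theorem 1 (rTop-$k$ upper bound).** For all $n$, $T$, $k\le r\le d$ and $\eta\le k/(4rL)$,
$$\mathcal E_r(\eta,T)\le\frac{8\Delta}{\eta T}+\frac{4\eta LG^2}{Bn}+C\eta^2L^2\Lambda_r .$$

Section IV gives the proof. The next theorem, proved in Section V, shows that all three terms are needed.

**Theorem 2 (rTop-$k$ lower bound).** Let $n\ge3$ and $\eta>0$, and put
$$h_0=\frac{k\,a_d}{\|a\|_1\log(2ndT)},\qquad h=\min\{\eta L,h_0\}.$$

(a) For every $r$, $\ \mathcal E_r(\eta,T)\ge\min\{G^2,\ L\Delta,\ \Delta/(2\eta T)\}$.

(b) If $hT\ge C$, and either $r=d$ or $r\le d-C$, then
$$\mathcal E_r(\eta,T)\ge c\Big(\frac{hG^2}{Bn}+h^2\Lambda_r\Big).$$
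The bound $ch^2\Lambda_r$ is attained by noiseless problems in which $f$ is convex and $\omega^0$ minimizes $f$.

**Corollary 1 (best constant learning rate).** Let $n\ge3$ and $k<d$, and let $r=d$ or $r\le d-C$. Define
$$U=\sqrt{\frac{L\Delta G^2}{BnT}}+\Big(\frac{L\Delta\sqrt{\Lambda_r}}{T}\Big)^{2/3}.$$
Suppose $4L\Delta/(h_0T)\le U\le c\min\{G^2,L\Delta\}$, which holds for all large $T$. Then
$$\inf_{\eta>0}\mathcal E_r(\eta,T)\asymp U.$$

*Proof.* Let $h_*=L\Delta/(TU)$, so that $h_*\le h_0/4\le p/4$. Each summand of $U$ is at most $U$, and one is at least $U/2$. Hence
$$U/8\le h_*G^2/(Bn)+h_*^2\Lambda_r\le2U.$$
Theorem 1 with $\eta=h_*/L$ gives the upper bound. If $\eta L\le h_*$, Theorem 2(a) gives $\mathcal E_r\ge U/2$. Otherwise $h\ge h_*$ and $hT\ge L\Delta/U\ge C$, so Theorem 2(b) applies. ∎

With exact local gradients, the number of rounds needed for a sufficiently small error $\varepsilon$ is therefore of order
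$$L\Delta\sqrt{\Lambda_r}\;\varepsilon^{-3/2}.\tag{5}$$

The two terms of (2) have different causes. An entry may have to grow to about $\tau$ before it enters the pool, and $d-r$ entries can wait below that level. They can wait at many nodes at once, so averaging does not reduce the blocking term. An entry inside the pool waits about $r/k$ more rounds. These waits are drawn independently across nodes, so the sampling term carries a factor $1/n$. A larger pool lowers the first term and raises the second.

The results have three limits.

- They compare worst cases over a class. The examples depend on $\eta$, $r$ and $T$, and those for $\Lambda_r$ give different losses to different nodes.
- For fixed $B<\infty$, the first summand of $U$ eventually dominates. The choice of $r$ matters until then, and at all long horizons when $B=\infty$.
- We make no claim about varying learning rates or other algorithms.

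## III. Choice of the Pool Size

Consider a profile with $s\in[d]$ dominant coordinates followed by a power-law tail:
$$a_j=a_1\min\{1,(s/j)^\alpha\},\qquad\alpha\ge0,\ \alpha\ne1.\tag{6}$$
It is $K$-regular with $K$ depending only on $\alpha$. The first condition of Definition 1 holds with constant $2^\alpha$. For $j>d/2$, the second follows by taking $l=d$. For $j\le d/2$ and $u=\max(j,s)$,
$$A_j\asymp\max_{l>j}\,(l-j)a_l\asymp\begin{cases}d\,a_d,&\alpha<1,\\ u\,a_u,&\alpha>1.\end{cases}\tag{7}$$
The upper bounds in (7) come from comparison with an integral. The lower bounds come from $l=d$ and $l=\min(2u,d)$, respectively.

**Corollary 2.** Let the profile be (6).

(a) Suppose $\alpha>1$, $k\le s$, and $r_*:=\lceil s(nd/s)^{1/(2\alpha)}\rceil\le d/4$. Then
$$\min_r\Lambda_r\asymp\Lambda_{r_*}\asymp\frac{G^2r_*^2}{nk^2},\qquad
\frac{\Lambda_k}{\Lambda_{r_*}}\asymp\Big(\frac{nd}{s}\Big)^{1-1/\alpha},\qquad
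\frac{\Lambda_d}{\Lambda_{r_*}}\asymp\Big(\frac d{r_*}\Big)^2 .$$

(b) If $\alpha<1$ and $k\le d/4$, then $\Lambda_r\ge c\min\{\Lambda_k,\Lambda_d\}$ for every $r$.

(c) If $\alpha=0$, then
$$\Lambda_r=G^2\Big[\frac{d-r}{d}\Big(1+\frac{d-r}k\Big)^2+\frac{r^2(r-k)}{ndk^2}\Big].$$

*Proof.* In (a) we have $G^2\asymp sa_1^2$. For $r\le d/2$, (4) and (7) give
$$\Lambda_r\asymp\frac{G^2}{k^2}\Big[ds\min\{1,s/r\}^{2\alpha-2}+\frac{r(r-k)}n\min\{1,r/s\}\Big].$$
At $r_*$ the first summand is of order $r_*^2/n$, and the second is at most $r_*^2/n$. The blocking term is at least $c\Lambda_{r_*}$ for $r\le2r_*$, and the sampling term is at least $c\Lambda_{r_*}$ for $2r_*<r\le d$. Finally, $\Lambda_k\asymp G^2ds/k^2$ and $\Lambda_d\asymp G^2d^2/(nk^2)$.

In (b), the blocking term is of order $d^3a_d^2/k^2\asymp\Lambda_k$ for all $r\le d/2$. The sampling term is of order $\Lambda_d$ for all $r>d/2$. Part (c) is (2) with $a_j=G/\sqrt d$. ∎

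As an example of (a), take $\alpha=2$, $s=k$, exact gradients, and $d$ large. By (5), the pool size $r_*\asymp k(nd/k)^{1/4}$ saves a factor of order $(nd/k)^{1/4}$ in rounds over top-$k$. It saves a factor of order $(d/k)^{3/4}n^{-1/4}$ over random-$k$. Each method here uses its own best constant learning rate.

The formula in the proof also assesses the choice $r=nk$ of [1], in the setting of (a). If $nk\le s$, it gains at most a constant over top-$k$. If $s=k$ and $n^{2\alpha-1}\le d/k$, it divides $\Lambda_k$ by a factor of order $n^{2\alpha-2}$. It is of optimal order when $s=k$ and $n^{2\alpha-1}\asymp d/k$.

Part (c) gives $\Lambda_r\ge G^2d^2/(8k^2)$ for $r\le d/2$. For the learning rate $\eta\propto T^{-1/2}$ of [1] and large $T$, we have $h=\eta L$ and $hT\ge C$. So under the assumptions of [1], and for $d$ above a constant, the term (1) is tight for every $r\le d/2$ and every $n\ge3$.

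## IV. Proof of Theorem 1

For a random sequence $X=(X^t)$, write
$$\|X\|_T=\Big(\frac1T\sum_{t<T}\mathbb E\|X^t\|_2^2\Big)^{1/2}.$$
For $J\subseteq[d]$, let $v_J$ be $v$ with the entries outside $J$ set to zero.

**Lemma 1.** Fix a node and drop its index. Let $o^t=v^t-v^t_{R^t}$ be the part outside the pool. Then
$$\|o\|_T^2\le Cq\tau^2,\qquad\|v_R\|_T^2+G^2/p^2\le C\big(G_r^2/p^2+q\tau^2\big).$$

*Proof.* Relabel the coordinates so that the node's permutation is the identity.

*An energy inequality.* Fix an integer $0\le u\le r/2$ and let $J=\{j>u\}$. Let $V^t=\|v^t_{R^t\cap J}\|_2$, and let $\theta^t$ be the smallest magnitude in the pool. Since $|R^t\cap J|\ge r-u$, we have $\theta^t\le V^t/\sqrt{r-u}$.

Each pool entry is sent with probability $p$, so
$$\mathbb E\|m_J^{t+1}\|_2^2=\mathbb E\|v_J^t\|_2^2-p\,\mathbb E(V^t)^2 .$$
Splitting $J$ into its parts inside and outside the pool gives
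$$\|v_J^t\|_2^2-\|m_J^t\|_2^2\le2\langle v_J^t,g_J^t\rangle\le2V^t\|g_J^t\|_2+2\theta^t\|g_J^t\|_1 .$$
Sum over $t$ and use $m^0=0$. The Cauchy–Schwarz and Minkowski inequalities, together with (ii), yield
$$p\|V\|_T\le2\|a_J\|_2+\frac{2\|a_J\|_1}{\sqrt{r-u}}.\tag{8}$$

*The pool.* We have $\|a\|_1/\sqrt r\le G_r+A_r/\sqrt r$ and $G\le G_r+\sqrt{a_rA_r}\le2G_r+A_r/\sqrt r$. So (8) with $u=0$ gives
$$\|v_R\|_T^2+G^2/p^2\le C\big(G_r^2/p^2+rA_r^2/k^2\big).$$
If $r\le q$, then $rA_r^2/k^2\le q\tau^2$. If $r>q$, then $A_r\le ra_r$, and so $rA_r^2/k^2\le G_r^2/p^2$. This proves the second claim.

*Outside the pool, when $q\ge d/8$.* Take $u=\lfloor r/2\rfloor$. Regularity gives $a_{u+1}\le Ka_r$. By (4),
$$\|a_J\|_1\le Kra_r+A_r\le CA_r,\qquad \sqrt r\,\|a_J\|_2\le\sqrt{ra_{u+1}\|a_J\|_1}\le CA_r .$$
Thus (8) gives $\|\theta\|_T\le CA_r/k$. The first claim follows from $\|o^t\|_2^2\le q(\theta^t)^2$.

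*Outside the pool, when $q<d/8$.* The case $q=0$ is trivial, so let $q\ge1$. Now let $J=\{j>d/2\}$, on which $a_j\le Ka_d$. Every $q$-set $Q$ satisfies $\|o^t\|_2\le\|v_Q^t\|_2$. We build $q$-sets $Q_t\subseteq J$ out of recently sent coordinates, starting from an arbitrary $Q_0$.

Let $N=|(S^t\cap J)\setminus Q_t|$. To form $Q_{t+1}$, replace $\min(N,q)$ uniformly chosen members of $Q_t$ by members of $(S^t\cap J)\setminus Q_t$.

The pool contains at least $d/2-2q\ge d/4$ elements of $J\setminus Q_t$. Hence $N$ has conditional mean at least $k/4$. Since $N\le k$, we also have $\min(N,q)\ge N\min(1,q/k)$. Each member of $Q_t$ is therefore replaced with conditional probability at least $\rho=\frac14\min(1,k/q)$.

The replacements have zero memory. So $y_t=(\mathbb E\|v^t_{Q_t}\|_2^2)^{1/2}$ satisfies
$$y_0\le Ka_d\sqrt q,\qquad y_{t+1}\le\sqrt{1-\rho}\;y_t+Ka_d\sqrt q .$$
It follows that $y_t\le2Ka_d\sqrt q/\rho\le8K\sqrt q\,\tau$. ∎

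**Lemma 2.** For every $\eta>0$, $\ \|\bar m\|_T\le p^{-1}\|\nabla f(\omega)\|_T+C\sqrt{\Lambda_r}$.

*Proof.* Let $\xi_i^t=(v_i^t)_{S_i^t}-p\,(v_i^t)_{R_i^t}$. Given everything before the subsets of round $t$ are drawn, these vectors are independent and centered. Their second moments are $p(1-p)\|(v_i^t)_{R_i^t}\|_2^2$. The memory update becomes
$$\bar m^{t+1}=(1-p)\bar m^t+(1-p)\nabla f(\omega^t)+p\,\bar o^t+\zeta^t,$$
where $\zeta^t=(1-p)\big(\bar g^t-\nabla f(\omega^t)\big)-\bar\xi^t$. The $\zeta^t$ are martingale differences, and
$$\|\zeta\|_T^2\le\frac{1-p}n\Big(G^2+p\max_i\|(v_i)_{R_i}\|_T^2\Big).$$

Convolution with the sequence $((1-p)^t)_{t\ge0}$ multiplies $\|\cdot\|_T$ by at most $1/p$. For martingale differences, orthogonality improves this factor to $1/\sqrt p$. Thus
$$\|\bar m\|_T\le p^{-1}\|\nabla f(\omega)\|_T+\|\bar o\|_T+p^{-1/2}\|\zeta\|_T .$$
By Lemma 1, the last two terms are at most $C\sqrt{\Lambda_r}$. ∎

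*Proof of Theorem 1.* The remaining step is the standard descent argument [4]. Apply smoothness to (3), using $\eta L\le1$ and $-\langle x,y\rangle\le-\frac34\|y\|_2^2+\|x-y\|_2^2$. This gives
$$\mathbb Ef(\tilde\omega^{t+1})\le\mathbb Ef(\tilde\omega^t)-\frac\eta4\mathbb E\|\nabla f(\omega^t)\|_2^2+\eta^3L^2\mathbb E\|\bar m^t\|_2^2+\frac{\eta^2LG^2}{2Bn}.$$
Summing and applying Lemma 2,
$$\|\nabla f(\omega)\|_T^2\le\frac{4\Delta}{\eta T}+\frac{2\eta LG^2}{Bn}+\frac{8\eta^2L^2}{p^2}\|\nabla f(\omega)\|_T^2+C\eta^2L^2\Lambda_r .$$
The theorem follows because $8\eta^2L^2/p^2\le1/2$. ∎

## V. Proof of Theorem 2

We give one example for each term. A noiseless example is specified by its local losses, and each node then holds a single data point.

For part (b), set
$$\delta=c_*h,\qquad\lambda=\delta/\eta\le c_*L.$$
The constant $c_*\le1$ depends only on $K$ and is small enough for the finitely many requirements below. We take $C$ in the theorem large enough that $\delta T\ge400$. Since $da_d\le\|a\|_1$ and $\tau\le\|a\|_1/k$,
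$$h\le p,\qquad h\tau\le a_d,\qquad h\,(d/k)\log(2ndT)\le1.\tag{9}$$

Write $[y]_M$ for $y$ clipped to $[-M,M]$. Any group of at least two nodes has *balanced weights* $\epsilon_i$, meaning that $\frac12\le|\epsilon_i|\le1$ and $\sum_i\epsilon_i=0$. To obtain them, use pairs $(1,-1)$ and at most one triple $(1,-\frac12,-\frac12)$.

### A. Slow Descent

Let $\gamma^2=\min\{G^2,L\Delta,\Delta/(2\eta T)\}$ and $\omega^0=0$. Give every node the loss $\phi(\langle a,\omega\rangle/G)$, where
$$\phi'(y)=\min\big\{\gamma,\ \max\{0,\ \gamma+L(y+\eta\gamma T)\}\big\}.$$
The initial gap is $\eta\gamma^2T+\gamma^2/(2L)\le\Delta$, so (i) and (ii) hold.

All gradient entries are nonnegative, and hence so are all memories. By (3), $\langle a,\omega^t\rangle/G\ge-\eta\gamma t$. Thus $\|\nabla f(\omega^t)\|_2=\gamma$ for all $t<T$, which proves (a).

### B. The Sampling Term

The following lemma says that small gradients cannot cancel a fluctuating input.

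**Lemma 3.** Suppose that real random sequences satisfy
$$\varphi_t=[\lambda y_t]_M,\qquad\lambda y_t=\Xi_t-\delta\sum_{u<t}\varphi_u+\delta\mu_t .$$
Let $1\le w\le T/2$ be an integer and $\Gamma_t=\Xi_{t+w}-\Xi_t$. Suppose $\mathbb E\Gamma_t^2\ge\nu$ and $\mathbb E\Gamma_t^4\le\frac12M^2\,\mathbb E\Gamma_t^2$ for all $t$. Then
$$\tfrac12\sqrt\nu\le(2+\delta w)\|\varphi\|_T+2\delta\|\mu\|_T .$$

*Proof.* The map $x\mapsto\min(|x|,M)$ is subadditive, so
$$\min(|\Gamma_t|,M)\le|\varphi_{t+w}|+|\varphi_t|+\delta\sum_{u=t}^{t+w-1}|\varphi_u|+\delta|\mu_{t+w}|+\delta|\mu_t| .$$
Since $\min(x^2,M^2)\ge x^2-x^4/M^2$, the left side has second moment at least $\nu/2$. Apply Minkowski's inequality over the $T-w\ge T/2$ indices $t<T-w$. ∎

The sampling term vanishes when $p=1$, so assume $p<1$. Take balanced weights on all $n$ nodes, $\omega^0=0$, and
$$f^{(i)}(\omega)=\sum_{j\le r}\Big(\frac{\epsilon_ia_j}2\,\omega_j+\phi_j(\omega_j)\Big),\qquad\phi_j'(y)=[\lambda y]_{a_j/8}.$$
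Then (i) and (ii) hold, and $f$ is convex with a minimum at $\omega^0$.

For $j\le r$, the entry $\partial_jf^{(i)}$ is never zero and has the sign of $\epsilon_i$. Every pool therefore equals $[r]$. For a fixed $j\le r$, the events $\{j\in S_i^t\}$ are independent over $(i,t)$ and have probability $p$.

Let $N_i^t$ be the number of gradients stored in entry $j$ of $m_i^t$. By (3), the recursion of Lemma 3 holds with $y_t=\omega_j^t$, $M=a_j/8$, and
$$\Xi_t=\frac{\delta a_j}{2n}\sum_i\epsilon_iN_i^t,\qquad
\mu_t=\frac1n\sum_i\sum_{u<t}\mathbf 1\{N_i^t\ge t-u\}\,\varphi_u .$$
The event in the indicator says that node $i$ did not send $j$ in rounds $u,\dots,t-1$. It has probability $(1-p)^{t-u}$ and is independent of $\varphi_u$. Hence
$$\|\mu\|_T\le\sum_{l\ge1}(1-p)^{l/2}\,\|\varphi\|_T\le(2/p)\|\varphi\|_T.$$

Take $w=\lceil1/p\rceil$. The increments $D_i=N_i^{t+w}-N_i^t$ are i.i.d. over $i$. The geometric tail of $N_i^t$ gives
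$$\mathbb ED_i^2\le C(1-p)/p^2,\qquad\mathbb ED_i^4\le C(1-p)/p^4.$$
We also have $\operatorname{Var}D_i\ge c(1-p)/p^2$. To see this, condition on $N_i^t$ and consider two cases.

- If $p\ge1/8$, then $N_i^{t+w}$ equals $0$ with probability $p$ and is at least $1$ otherwise.
- If $p<1/8$, then $N_i^{t+w}<w/2$ with probability at least $1-(1-p)^{w/2}\ge1/3$. Also $N_i^{t+w}\ge w$ with probability $(1-p)^w\ge1/4$.

Because the weights sum to zero, $\Gamma_t=\frac{\delta a_j}{2n}\sum_i\epsilon_i(D_i-\mathbb ED_i)$. It follows that
$$\mathbb E\Gamma_t^2\asymp\frac{\delta^2a_j^2(1-p)}{np^2},\qquad
\mathbb E\Gamma_t^4\le C\Big(\frac{\delta a_j}p\Big)^2\mathbb E\Gamma_t^2 .$$
By (9), $\delta/p\le c_*$, so Lemma 3 applies when $c_*$ is small. It gives $\|\partial_jf(\omega)\|_T^2\ge c\,\delta^2a_j^2(1-p)/(np^2)$. Summing over $j\le r$ yields
$$\mathcal E_r(\eta,T)\ge c\,\delta^2\,\frac{(1-p)G_r^2}{np^2}.\tag{10}$$
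This part needs no restriction on $r$.

### C. The Blocking Term

In this example, some nodes have large constant gradients that cancel in $f$ but keep their pools full. Those nodes never report a certain block of coordinates, so the weights in that block follow only the losses of the other nodes. We choose these losses so that the weights oscillate. The oscillation in turn keeps the unreported memory too small to enter the pool.

We first bound the memory along the whole run.

**Lemma 4.** Suppose a node's gradients always satisfy $|g_j^t|\le\gamma_j$, with the $\gamma_j$ not all zero. Let $w\ge4d/k$ be an integer and put
$$\Theta=\min\Big\{\frac4k\sum_j\gamma_j,\ \Big(\frac qk+1\Big)\max_j\gamma_j\Big\}.$$
With probability at least $1-dT\exp(-pw/2)$, we have $|m_j^t|\le\Theta+w\gamma_j$ for all $j$ and all $t\le T$.

*Proof.* Call a round *high* if all $r$ pool entries exceed $\Theta$ in magnitude. We claim that at most half of any $w$ consecutive rounds are high.

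Suppose first that $\Theta=\frac4k\sum_j\gamma_j$. In $w$ rounds, entry $j$ is sent with magnitude above $\Theta$ at most $1+w\gamma_j/\Theta$ times. The total is at most $d+wk/4\le wk/2$. Each high round contributes $k$ to this total, which gives the claim.

Suppose instead that $\Theta=(q/k+1)\gamma$, where $\gamma=\max_j\gamma_j$. We show that no round is high. Let $u=\lfloor q/k\rfloor+1$, and assume that $r$ entries exceed $\gamma u$ in round $t$. Then $t\ge u$, and none of them was sent in rounds $t-u,\dots,t-1$. For $0\le y\le u$, each of them exceeded $\gamma(u-y)$ in round $t-y$.

An entry sent in round $t-y'$, with $y<y'\le u$, has magnitude at most $\gamma(u-y)$ in round $t-y$. It is therefore outside the pool in that round. So the $ku$ entries sent in rounds $t-u,\dots,t-1$ are distinct from each other and from the $r$ large entries. This contradicts $ku>q$, and the claim is proved.

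Now suppose $|m_j^t|>\Theta+w\gamma_j$. Then $t>w$, and entry $j$ exceeded $\Theta$ and went unsent in each of the preceding $w$ rounds. It was in the pool in every such round that was not high, hence at least $w/2$ times. On each visit to the pool it is sent with conditional probability $p$. The event thus has probability at most $(1-p)^{w/2}$, and a union bound finishes the proof. ∎

Next we need a planar oscillator that tolerates small errors. It is of the classical Liénard (van der Pol) kind, with negative damping near the origin and positive damping far away. Write $P=(Y,W)$. Fix a smooth $\chi:\mathbb R^2\to[-1,1]$ that equals $1$ for $|P|\le2$ and $-1$ for $|P|\ge3$. Define
$$F(P)=\big(-W,\ Y+\chi(P)W\big),\qquad Q_\pm(P)=Y^2+W^2\pm YW,$$
$$\mathcal A=\{P:\ Q_+(P)\ge\tfrac12,\ Q_-(P)\le16\}.$$
Since $\frac12|P|^2\le Q_\pm\le\frac32|P|^2$, every $P\in\mathcal A$ has $\frac13\le|P|^2\le32$.

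**Lemma 5.** There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. Let $\delta\le\varepsilon_0$ and $P_0=(1,0)$. Suppose that, for $t<T'$,
$$P_{t+1}=P_t+\delta F(\hat P_t),\qquad\hat P_t=(\hat Y_t,\hat W_t),\qquad|\hat P_t-P_t|\le\varepsilon_0 .$$
Then $P_t\in\mathcal A$ for all $t\le T'$. If also $\delta T'\ge400$, then $\frac1{T'}\sum_{t<T'}\hat W_t^2\ge\frac1{20}$.

*Proof.* Let $Q$ be $Q_+$, $Q_-$ or the product $YW$. For $P_t\in\mathcal A$, smoothness of $F$ gives
$$Q(P_{t+1})-Q(P_t)=\delta\big(\langle\nabla Q,F\rangle(P_t)+O(\varepsilon_0)\big),\tag{11}$$
with an absolute implied constant. Direct calculation shows that $\langle\nabla Q_\pm,F\rangle=\pm Q_\pm$ wherever $\chi=\pm1$.

Take $\varepsilon_0$ small. If $\frac12\le Q_+(P_t)\le1$, then $\chi(P_t)=1$ and $Q_+$ increases. If $15\le Q_-(P_t)\le16$, then $\chi(P_t)=-1$ and $Q_-$ decreases. A single step changes $Q_\pm$ by $O(\varepsilon_0)$, so it cannot jump across either band. By induction, $P_t\in\mathcal A$.

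On $\mathcal A$ we have
$$\langle\nabla(YW),F\rangle=Y^2-W^2+\chi YW\ge\tfrac12|P|^2-2W^2\ge\tfrac16-2W^2 .$$
By (11), step $t$ changes $YW$ by at least $\delta(\frac17-2\hat W_t^2)$. This product starts at $0$ and never exceeds $16$. Hence the average of $\hat W_t^2$ is at least $\frac1{14}-\frac8{\delta T'}\ge\frac1{20}$. ∎

**The coordinates.** The blocking term vanishes when $q=0$, so assume $q\ge C$. By regularity there is an $l>r$ with $(l-r)a_l\ge A_r/K$. Put
$$b=a_l,\qquad e=\lfloor(l-r)/2\rfloor,\qquad N=\lfloor e/k\rfloor+1 .$$
Then $bN\ge b(l-r)/(2k)\ge A_r/(2Kk)$. By (4), we have $\tau\le9KA_r/k$ if $q\ge d/8$, and $b\ge a_r/K$ otherwise. In both cases,
$$bN\ge c_1\tau,\qquad c_1=1/(18K^2).\tag{12}$$

Let $\sigma=c_1/200$. Let $\beta\le1/12$ be a constant to be chosen below, and take $C\ge1/\beta$. Let $D=[r+e]$. At least $q/2$ coordinates lie outside $D$. Among them choose disjoint sets $V$ (visible) and $H$ (hidden) with
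$$|V|=\lceil\beta q\rceil\le2\beta q,\qquad|H|=\lceil q/4\rceil .$$
With $\varrho=\sigma\eta\sqrt q\,\tau$, define the linear forms
$$Y(\omega)=\frac1{\varrho\sqrt{|V|}}\sum_{j\in V}\omega_j,\qquad Z(\omega)=\frac1{\varrho\sqrt{|H|}}\sum_{j\in H}\omega_j .$$

**The losses.** Let $\phi(Y,Z)=\int_0^{Y+Z}[x]_7\,dx$. Writing $W=Y+Z$, fix a smooth, compactly supported $\psi(Y,Z)$ such that
$$\partial_Z\psi=-\big(Y+W+\chi(Y,W)W\big)\qquad\text{whenever }|(Y,W)|\le7 .$$
Such a function is obtained by integrating in $Z$ and multiplying by a cutoff.

Call $n_0=\lfloor n/3\rfloor$ of the nodes *free* and the other $n_1\ge2$ nodes *blocked*. Then $n/n_0\le5$ and $n/n_1\le3/2$. With balanced weights on the blocked nodes, set
$$f^{(i)}=\begin{cases}\dfrac n{n_0}\,\lambda\varrho^2\,\psi(Y,Z),&i\text{ free},\\[2mm]
\dfrac n{n_1}\,\lambda\varrho^2\,(\phi-\psi)(Y,Z)+\epsilon_ib\displaystyle\sum_{j\in D}\omega_j,&i\text{ blocked}.\end{cases}$$
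The average $f=\lambda\varrho^2\phi(Y,Z)$ is convex. We start at a point with $Y=1$ and $Z=-1$, which minimizes $f$.

The forms $\varrho Y$ and $\varrho Z$ are orthonormal. So there is an absolute constant $C_0$ such that each $\nabla f^{(i)}$ is $C_0\lambda$-Lipschitz and its entries on $V\cup H$ are at most
$$\gamma:=\frac{C_0\lambda\varrho}{\sqrt{\beta q}}=\frac{C_0\sigma\delta\tau}{\sqrt\beta}$$
in magnitude. By (9), a small enough $c_*$ gives $C_0\lambda\le L$ and $\gamma\le a_d/4$. Since $b\le a_j$ on $D$, assumptions (i) and (ii) hold.

**The memories.** Apply Lemma 4 at every node with $w=\lceil4(d/k)\log(2ndT)\rceil$. The value of $\Theta$ is bounded as follows.

- At a free node, $\Theta\le4q\gamma/k\le w\gamma$.
- At a blocked node with $q\ge d/8$, (4) gives $\Theta\le4(ra_r+2A_r)/k\le40K\tau$.
- At a blocked node with $q<d/8$, (4) gives $\Theta\le(q/k+1)b\le K\tau$.

Since $p\ge k/d$, with probability at least $1/2$ the following holds for all $t\le T$ and $j\in V\cup H$:
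$$|m_{ij}^t|\le2w\gamma\quad(i\text{ free}),\qquad|m_{ij}^t|\le40K\tau+w\gamma\quad(i\text{ blocked}).\tag{13}$$

By (9), $w\gamma/\tau\le5C_0\sigma c_*/\sqrt\beta$. Choose first $\beta$ and then $c_*$ so that $\delta\le\varepsilon_0$ and
$$\frac{\sqrt{2\beta}}\sigma\Big(40K+\frac{2w\gamma}\tau\Big)\le\frac{\varepsilon_0}3,\qquad\frac{2w\gamma}{\sigma\tau}\le\frac{\varepsilon_0}3 .\tag{14}$$

**The trajectory.** We work on the event (13). Let $(Y_t,Z_t)=(Y(\omega^t),Z(\omega^t))$ and define
$$\tilde Y_t=1-\delta\sum_{u<t}\partial_Y\phi(Y_u,Z_u),\qquad\tilde Z_t=-1-\delta\sum_{u<t}\partial_Z\psi(Y_u,Z_u),$$
$$P_t=(\tilde Y_t,\ \tilde Y_t+\tilde Z_t),\qquad\hat P_t=(Y_t,\ Y_t+Z_t).$$
We prove two statements by induction on $t<T$: step $t$ satisfies the hypotheses of Lemma 5, and no blocked node sends a coordinate of $H$ in round $t$.

Assume both for all earlier rounds, so that $P_t\in\mathcal A$. By (3), and because only free nodes have sent coordinates of $H$,
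$$Y_t-\tilde Y_t=Y(\eta\bar m^t),\qquad Z_t-\tilde Z_t=Z\Big(\frac\eta n\sum_{i\text{ free}}m_i^t\Big).$$
By (13) and (14), both differences are at most $\varepsilon_0/3$ in magnitude. Thus $|\hat P_t-P_t|\le\varepsilon_0$ and $|\hat P_t|\le7$. The definitions of $\phi$ and $\psi$ now give $P_{t+1}=P_t+\delta F(\hat P_t)$. This is the first statement, and Lemma 5 yields $P_{t+1}\in\mathcal A$.

Now let $i$ be blocked and $j\in H$. The entry $v_{ij}^t$ is the sum of all gradients received so far in that coordinate. Since $\partial_Z\phi=\partial_Y\phi$, this sum is determined by $P_{t+1}$:
$$v_{ij}^t=\frac n{n_1}\frac{\lambda\varrho}{\sqrt{|H|}}\sum_{u\le t}\partial_Z(\phi-\psi)(Y_u,Z_u)
=\frac n{n_1}\frac{\varrho}{\eta\sqrt{|H|}}\big(2-\tilde Y_{t+1}+\tilde Z_{t+1}\big).$$
The last factor has magnitude at most $20$, because $P_{t+1}\in\mathcal A$. So (12) gives $|v_{ij}^t|\le60\sigma\tau<bN/2$. We also have $|v_{ij}^t|\le\gamma(t+1)<b(t+1)/2$.

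On the other hand, node $i$ sent at most $k(N-1)\le e$ coordinates in the preceding $N-1$ rounds. At least $r$ coordinates of $D$ therefore have magnitude at least $\frac b2\min(t+1,N)$. All of them are strictly larger than $|v_{ij}^t|$, so $j$ is not in the pool. This completes the induction.

Along this trajectory,
$$\|\nabla f(\omega^t)\|_2^2=2\lambda^2\varrho^2\hat W_t^2=2\sigma^2\delta^2q\tau^2\,\hat W_t^2 .$$
The event (13) has probability at least $1/2$, so Lemma 5 gives
$$\mathcal E_r(\eta,T)\ge\frac{\sigma^2}{20}\,\delta^2q\tau^2.\tag{15}$$
Together, (10) and (15) prove $\mathcal E_r(\eta,T)\ge c\,\delta^2\Lambda_r$, by examples of the stated kind.

### D. The Noise Term

Let $B<\infty$, $\omega^0=0$ and $y=\langle a,\omega\rangle/G$. Give every node the two equally likely sample losses
$$\phi(y)\pm\tfrac12\langle a,\omega\rangle,\qquad\phi'(y)=[\lambda y]_{G/2}.$$
Assumptions (i) and (ii) hold.

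By (3), the recursion of Lemma 3 holds with $M=G/2$ and $\mu_t=\langle a,\bar m^t\rangle/G$. Here $\Xi_t$ is $\delta G/(2Bn)$ times a sum of $tBn$ independent signs. Take $w=\lceil1/\delta\rceil$. Then
$$\frac{\delta G^2}{4Bn}\le\mathbb E\Gamma_t^2\le\frac{\delta G^2}{2Bn},\qquad\mathbb E\Gamma_t^4\le3(\mathbb E\Gamma_t^2)^2 .$$
So Lemma 3 applies once $\delta\le1/12$.

Since $|\varphi_t|=\|\nabla f(\omega^t)\|_2$ and $\delta\le p$, Lemmas 2 and 3 give
$$\frac14\sqrt{\frac{\delta G^2}{Bn}}\le6\|\nabla f(\omega)\|_T+C\delta\sqrt{\Lambda_r}.$$
We have already shown that $\delta^2\Lambda_r\le C\,\mathcal E_r(\eta,T)$. Hence $\delta G^2/(Bn)\le C\,\mathcal E_r(\eta,T)$ as well. Substituting $\delta=c_*h$ proves (b). ∎
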